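# Counting the active inputs of a Potts unit yields the storage capacity at every connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Potts network with $S$ states, sparsity $a$ and $c_m$ connections per unit has been estimated, by replica and signal-to-noise methods, to store a constant times $c_mS^2/[a\ln(S/a)]$ memories, whatever its dilution. We determine the capacity rigorously, up to a factor $1+o(1)$, in the limit $a/S\to0$. The constant is independent of the connectivity only when the number $K=ac_m$ of active inputs is much larger than $\ln(S/a)$. When the two are comparable it is given by a variational formula, which separates random from state-dependent dilution. For smaller $K$ the scaling itself changes: the capacity is an explicit multiple of $(S/a)^{2-1/r}$, where $r$ is the number of coincidences needed to activate a unit. In the first two regimes we prove retrieval for all times. In the third we prove it for asymmetric dilution, with the size of the network sent to infinity first.

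## 1 Introduction

If each patch of cortex is summarized by the local attractor it occupies, the cortex becomes a network of multi-state units. Such Potts networks were introduced as associative memories by Kanter [2], and studied with sparse coding by Kropff and Treves [3]. Naim, Boboeva, Kang and Treves [1] related them to a multi-modular network, and derived mean-field capacity equations for full, partial and highly diluted connectivity. They found that dilution hardly matters when $a/S$ is small, and arrived at

$$p_c\approx0.15\,\frac{c_mS^2}{a\ln(S/a)}.\tag{1}$$

Like the corresponding calculations for binary units [4, 5], these analyses are heuristic, and treat the crosstalk between memories as Gaussian.

Rigorous work has given lower bounds, without sharp constants, for Hopfield, diluted and Potts networks [6, 7, 8], and for error correction on graphs [9, 10]. Poisson crosstalk has been treated in fully connected networks with about $\ln N$ active units, for a single update [11, 12]. There the thresholds are sharp for some rules with clipped synapses [11]. The literature on clipped synapses also contains three ideas that reappear below. Constant activity leads to a fractional power law [13], partial connectivity makes the number of active inputs a source of errors [14], and recall can be followed by counting correct and spurious units step by step [15].

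Does Eq. (1) hold, then, at the connectivities $c_m\sim10$–$100$ proposed for the cortex in [1]? The simulations of [1] show a loss of capacity at small $c_m$, which the mean-field equations do not describe. Here we prove a single capacity formula that holds from full connectivity down to an arbitrarily slowly growing number of active inputs. We also solve the dynamics when that number is fixed. The Gaussian law is one end of the formula, and the rest of it appears to be new even as a prediction.

## 2 The diluted Potts network

There are $N$ units, each with a quiescent state $0$ and active states $1,\dots,S$. We call a pair $x=(i,k)$ with $k\ge1$ a *site*. A configuration $\sigma$ is identified with its set of active sites, which has at most one site per unit.

The patterns $\xi^1,\dots,\xi^p$ have independent entries, equal to each active state with probability $\tilde a=a/S$. We assume $a\le1/2$ and write $v_x^\mu=\mathbf 1\{x\in\xi^\mu\}-\tilde a$.

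The site $x'$ is an *input* of $x$ if $c_{xx'}=1$. These variables vanish within a unit. Otherwise they are Bernoulli with mean $\lambda=c_m/N\le1$, independently of the patterns. As in [1], there is one independent draw

- per ordered pair of units, for random dilution (RD);
- per unordered pair of units, for symmetric dilution (SD);
- per ordered pair of sites, for state-dependent random dilution (SDRD).

Throughout,
$$K=ac_m,\qquad L=\ln(S/a),\qquad M=\min(K,L),\qquad y=p\tilde a^2 .$$

### 2.1 Retrieval dynamics

We use the field of the capacity analysis in [1], in which the local feedback $w$ turns the threshold $U$ into $\tilde U=U-w(S-1)/(2S)$. Multiplied by $K(1-\tilde a)$, that field is $H_x-\tau$, where

$$H_x(\sigma)=\sum_{x'\in\sigma}c_{xx'}\sum_{\mu=1}^pv_x^\mu v_{x'}^\mu,\qquad \tau=\tilde UK(1-\tilde a).\tag{2}$$

The zero-temperature parallel update $T$ puts each unit in its state of largest $H_x$ if this exceeds $\tau$, and makes it quiescent otherwise. Ties go to the lowest index. We set $r=\lceil\tau\rceil$ and $u=r/K$.

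Errors are measured against the size of a memory:
$$\operatorname{err}(\sigma)=\frac{\#\{i:\sigma_i\ne\xi^1_i\}}{aN}.$$

A random configuration $\sigma$ is a *cue of quality $m_0$* if the pairs $(\xi_i^1,\sigma_i)$ are i.i.d., are independent of the other patterns and of the connections, and satisfy
$$P(\sigma_i\ne0)\le a,\qquad P(\sigma_i=\xi^1_i\ne0)\ge m_0a .$$
In particular $\xi^1$ is a cue of quality 1.

## 3 Storage capacity at arbitrary connectivity

Define
$$g(d)=d\ln d-d+1,\qquad I(z)=z\,g(1+u/z)=(z+u)\ln(1+u/z)-u .$$
Let $\ell=\ln(1/a)$ for RD and SD, and $\ell=L$ for SDRD. Let $d_*\ge1$ solve $Kg(d_*)=\ell$. The capacity $p_c$ is given by

$$\boxed{\ \min_{1\le d\le d_*}K\,[\,g(d)+I(d\,y_c)\,]=L,\qquad p_c=y_c\,(S/a)^2 .\ }\tag{3}$$

The minimum decreases continuously and strictly from $\infty$ to $0$ as $y_c$ grows, so the solution is unique. We write $\bar d$ for a minimizer.

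To read Eq. (3), note that a site has $dK$ active inputs with probability about $e^{-Kg(d)}$. Crosstalk then lifts it above threshold with probability about $e^{-KI(dy)}$. Under RD and SD the $S$ sites of a unit share their inputs, but the unit can make only one error. Units much rarer than $a$ are therefore harmless, which gives the constraint $d\le d_*$.

We consider any sequence of parameters with
$$\tilde a\to0,\quad K\to\infty,\quad aN\ge1/\tilde a,\quad \tilde U\to U_0\in(0,1),\quad K/L\to\kappa\in[0,\infty].$$
When $\kappa=0$ the fields can be nearly integers, and we take $\tau=r-\frac12$. Inequalities are meant far enough along the sequence, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Let $p/p_c\to\rho\in(0,\infty)$. Parts (a) and (b) hold for RD, SD and SDRD, including full connectivity.*

*(a) If $\rho>1$, there is $\delta\in(0,1/10)$ such that w.h.p. every $\sigma$ with $\operatorname{err}(\sigma)\le\delta$ has $\operatorname{err}(T\sigma)\ge1/10$. In particular, no fixed point or cycle lies within error $\delta$ of $\xi^1$.*

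*(b) If $\rho<1$ and $\kappa>0$, then for each small enough fixed $\delta>0$, w.h.p. every $\sigma$ with $\operatorname{err}(\sigma)\le\delta$ has $\operatorname{err}(T\sigma)\le\delta/2$. For a cue $\sigma$ of fixed quality $m_0>U_0$,*
$$\sup_{t\ge1}\operatorname{err}(T^t\sigma)\to0\quad\text{in probability}.$$

*(c) If $\rho<1$ and $\kappa=0$, then for RD and SDRD and the same cues,*
$$\sup_{t\ge1}\ \lim_{N\to\infty}E\operatorname{err}(T^t\sigma)\to0,$$
*where the inner limit keeps the other parameters fixed.*

Sections 3.1 and 3.2 contain the steps common to all connectivities. Section 3.3 treats $\kappa>0$ and Section 3.4 treats $\kappa=0$. The binomial estimates we use are collected in Appendix A.

### 3.1 Limit cases of the capacity equation

**Lemma 1.** *If $\kappa=\infty$,*
$$p_c\sim\frac{U_0^2}{2}\,\frac{c_mS^2}{a\ln(S/a)}.\tag{4}$$
*If $0<\kappa<\infty$ and $\ell/L\to\theta$, then $y_c$ converges to the solution $y$, with $u=U_0$, of*
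$$\min\{g(d)+I(dy):\ d\ge1,\ \kappa g(d)\le\theta\}=1/\kappa.\tag{5}$$
*If $\kappa=0$,*
$$p_c\sim\frac{uG}{e}\Big(\frac Sa\Big)^{2-1/r},\qquad G=\min_{1\le d\le d_*}\frac{e^{g(d)/u}}{d}.\tag{6}$$
*Moreover, $\bar d=O(1)$ in all cases, and $y_c\asymp K/L$ if $\kappa>0$. There is $c_0>0$ such that, for $1\le d\le d_*$ and $\frac12\le b_1<b_2\le2$,*
$$K[I(b_1dy_c)-I(b_2dy_c)]\ge c_0M\ln(b_2/b_1).\tag{7}$$

*Proof.* Elementary calculus gives
$$\frac{u^2}{2(z+u)}\le I(z)\le\frac{u^2}{2z},\qquad -zI'(z)=u-z\ln(1+u/z)\ge\frac{u^2}{2(z+u)} .$$
From Eq. (3), $I(d_*y_c)\le L/K\le I(y_c)$, so $y_c\le K/(2L)$. Since $g(d)\ge d$ for $d\ge e^2$, we have $d_*\le\max(e^2,L/K)$. Hence $d_*y_c\le4K/M$, and integrating the bound on $-zI'$ gives Eq. (7).

If $\kappa=\infty$, then $d_*\to1$ and the bounds on $I$ give Eq. (4). If $0<\kappa<\infty$, then $d_*$ is bounded, $y_c$ stays away from $0$ and $\infty$, and Eq. (5) follows by continuity.

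For $\kappa=0$ we use
$$I(z)\ge u\ln\frac{u}{ez},\quad\text{with a difference that vanishes as }z\to0.\tag{8}$$
Put $y_0=(uG/e)\tilde a^{1/r}$, which tends to $0$. By Eq. (8), the minimum in Eq. (3) is at least $L$ at $y_0$. The minimizer defining $G$ is bounded, and inserting it shows that at $(1+\epsilon)y_0$ the minimum is at most $L-r\ln(1+\epsilon)+o(K)<L$. This proves Eq. (6). Eqs. (3), (6) and (8) then give $g(\bar d)\le u\ln\bar d+O(1)$, so $\bar d$ is bounded. ∎

### 3.2 Fluctuations in the number of active inputs

Below capacity, we need to average a tail bound over the number of inputs.

**Lemma 2.** *If $\rho<1$, there are $\eta,c_1>0$ with the following property. Let $D_1,\dots,D_S$ be binomial or Poisson variables with means at most $(1+\eta)K$, all equal in the RD and SD cases. Suppose that events $\mathcal E_k$ satisfy, for every $d\in[1,2d_*]$,*
$$P(\mathcal E_k\mid D_k)\le e^{-KI((1+\eta)dy)+c_1M}\quad\text{on }\{D_k\le dK\}.\tag{9}$$
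*Then $P(\bigcup_k\mathcal E_k)=o(a)$, uniformly over such choices.*

*Proof.* Choose $\chi=1+\eta$ with $\chi^3\le2$ and $\chi^5\rho<1$, and put $c_1=\frac12c_0\ln\chi$. By Eq. (A.1) and the convexity of $g$, for $d\ge1$,
$$P(D_k\ge\chi^2dK)\le e^{-Kg(\chi d)}\le e^{-Kg(d)}e^{-Kg(1+\eta d)} .$$
At $d=d_*$ this is $o(e^{-\ell})$. So some $D_k$ reaches $\chi^2d_*K$ with probability $o(a)$, using a union bound over $k$ for SDRD.

Let $d_j=\chi^j$ range over $[1,d_*]$. The remaining values of $D_k/K$ are covered by the cell $[0,\chi^3)$ for $j=0$ and the cells $[\chi^2d_j,\chi^3d_j)$ for $j\ge1$. On cell $j$, Eqs. (9) and (7) bound the conditional probability of $\mathcal E_k$ by $e^{-KI(d_jy_c)-c_1M}$. By Eq. (3), the sum over cells and over $k$ is at most
$$Se^{-L-c_1M}\Big(1+\sum_{j\ge1}e^{-Kg(1+\eta d_j)}\Big)=o(a).\qquad∎$$

Above capacity, we need many sites with enough inputs. For $\rho>1$, fix $\eta\in(0,\frac14)$ with $(1-\eta)^2\rho>1+\eta$. Put $c_2=\frac13c_0\ln(1+\eta)$ and
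$$\bar D=\lceil(1-\eta)\bar dK\rceil,\qquad n_0=\big\lceil e^{KI(\bar dy_c)-c_2M}\big\rceil,\qquad n_1=\big\lceil(1+\eta)\bar dKy_c/\tilde a\big\rceil .$$
Let $X$ be $\mathrm{Bin}(n_1,\tilde a)$, with mean $\nu$. By Eqs. (3) and (7), and the choice of $\eta$,
$$n_0\tilde a\le2e^{-Kg(\bar d)-c_2M}\to0,\qquad n_1\le(1-\eta)\bar Dp\tilde a.\tag{10}$$
By Eq. (7) again,
$$P(X\ge j)\ge e^{-KI(\nu/K)-c_2M}\quad\Longrightarrow\quad n_0P(X\ge j)\to\infty.\tag{11}$$

Condition on $\xi^1$, which w.h.p. has $(1+o(1))aN$ active sites. Among its quiescent units choose $\lceil aN/4\rceil$ disjoint *blocks* of $\lceil1/a\rceil$ units each. For $A\subset\xi^1$, call a site *$A$-rich* if it has at least $\bar D$ inputs in $A$.

**Lemma 3.** *If $|A|\ge(1-\eta/4)aN$, a given block contains at least $n_0$ sites that are $A$-rich with probability $1-o(1)$, uniformly in $A$.*

*Proof.* We may take $|A|$ minimal. Let $q$ be the probability that a site is rich. If $\bar d\le1+\eta/2$, then $q\to1$.

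Otherwise $Kg(\bar d)\le L$ forces $K=O(L)$, so $K^2/(aN)\to0$. Eq. (A.2) then gives $-\ln q\le Kg(\bar d-\eta/2)+o(K)$, and hence $qe^{Kg(\bar d)}\to\infty$.

A block consists of at least $e^\ell\ge e^{Kg(\bar d)}$ independent trials: its units for RD and SD, its sites for SDRD. In either case above, a fraction at least $q/2$ of them succeeds w.h.p., by the Markov or the Chebyshev inequality. This gives at least $q/(2\tilde a)\ge n_0$ rich sites, by Eq. (10). ∎

### 3.3 Full and partial connectivity

Here $\kappa>0$, so $M\asymp L$, $y\asymp K/L$ and $d_*=O(1)$. We write $\phi(s)=e^s-1-s$. Then $Ee^{sv_x^\mu}\le e^{\tilde a\phi(s)}$ for all real $s$.

The correlations built up by the dynamics are controlled by one uniform estimate, proved in Appendix B.

**Lemma 4.** *Fix $\epsilon>0$. For each small enough fixed $\delta>0$, put $n=\delta aN$. Then w.h.p., for every configuration $E$ with $|E|\le n$, at most $n/8$ units contain a site with $|H_x(E)|>\epsilon K/2$.*

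Since $H_x(\sigma)=H_x(\xi^1)+H_x(\sigma\setminus\xi^1)-H_x(\xi^1\setminus\sigma)$, w.h.p. every $\sigma$ with $\operatorname{err}(\sigma)\le\delta$ satisfies
$$|H_x(\sigma)-H_x(\xi^1)|\le\epsilon K\quad\text{outside at most }\delta aN/4\text{ units}.\tag{12}$$

**Proof of Theorem 1(b).** Let $\sigma$ be a cue of quality $m_0>U_0$. Call a unit *safe* if its sites outside $\xi^1$ have $H_x(\sigma)\le\tau-\epsilon K$ and its site in $\xi^1$, if any, has $H_x(\sigma)>\tau+\epsilon K$. We show that, for small $\epsilon$, a unit is unsafe with probability $o(a)$.

Condition on $\sigma$, $\xi^1$ and the connections, and let $x$ have $D_x$ inputs in $\sigma$. The crosstalk is $Z_x=\sum_{\mu\ge2}v_x^\mu Y^\mu$. The $Y^\mu$ are centred $\mathrm{Bin}(D_x,\tilde a)$ variables, independent of each other and of the $v_x^\mu$.

Suppose $D_x\le dK$ with $1\le d\le2d_*$. Set $z=(1+\eta)dy$, with $\eta$ from Lemma 2, and $s=\ln(1+u/z)=O(L/K)$. Since $K\tilde a\phi(s)\to0$,
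$$Ee^{sv_x^\mu Y^\mu}\le\tilde a\,e^{dK\tilde a\phi(s)}+(1-\tilde a)\,e^{dK\tilde a\phi(-s\tilde a)}=1+(1+o(1))\,dK\tilde a^2\phi(s).$$
Thus $Ee^{sZ_x}\le e^{Kz\phi(s)}$. As $su-z\phi(s)=I(z)$,
$$P\big(Z_x\ge(u-2\epsilon)K\big)\le e^{-KI(z)+O(\epsilon L)} .$$

For $x\notin\xi^1$, pattern 1 adds at most $\tilde a^2D_x=o(K)$ to the field. So for small $\epsilon$ the events $\{x\notin\xi^1,\ H_x>\tau-\epsilon K\}$ satisfy Eq. (9). The $D_x$ are binomial with mean at most $K$, and by Lemma 2 the union of these events over a unit has probability $o(a)$.

For $x\in\xi^1$, pattern 1 contributes at least $(m_0-o(1))K$ w.h.p., while $EZ_x^2\le Ky=o(K^2)$. So $H_x>\tau+\epsilon K$ w.h.p. if $\epsilon<m_0-U_0$. A unit has such a site with probability $a$, and the claim follows.

By Markov's inequality, w.h.p. only $o(aN)$ units are unsafe. Applied to the cue $\xi^1$ and combined with Eq. (12), this shows that $T$ maps error at most $\delta$ to error at most $\delta/4+o(1)$. Applied to a general cue, it shows that $\operatorname{err}(T\sigma)\le\delta$ w.h.p., after which the error never exceeds $\delta$. Since $\delta$ is arbitrarily small, (b) follows. ∎

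**Proof of Theorem 1(a) for $\kappa>0$.** We first show that, for small $\epsilon$, a given block w.h.p. contains a site with $H_x(\xi^1)>\tau+\epsilon K$.

By Lemma 3 it contains $\xi^1$-rich sites $x_1,\dots,x_{n_0}$ w.h.p. By Eq. (A.1), w.h.p. all of its at most $2/\tilde a$ sites have $O(K)$ inputs in $\xi^1$. Condition on such connections.

Let $P_h$ be the set of $\mu\ge2$ with $x_h\in\xi^\mu$, and let $P'_h$ be the part of $P_h$ lying in no other $P_{h'}$. Each $\mu$ belongs to $P'_h$ with probability at least $\tilde a(1-n_0\tilde a)$, and $p\tilde a\ge\tilde a^{-1/2}$. By Chernoff's bound, w.h.p.
$$(1-\eta)p\tilde a\le|P_h'|\le|P_h|\le2p\tilde a\quad\text{for all }h.$$
Condition also on such patterns in the block.

Let $Y_h^\mu$ be the sum of $v_{x'}^\mu$ over the inputs $x'\in\xi^1$ of $x_h$. Then
$$H_{x_h}(\xi^1)=\sum_{\mu\in P_h}Y_h^\mu-\tilde a\sum_{\mu\ge2}Y_h^\mu+O(\tilde aK).$$
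The second term has variance $O(\tilde aK^2/L)$. By Chebyshev's inequality and Eq. (10), w.h.p. its modulus is at most $\epsilon K$ for all $h$.

The first term is a sum of centred independent indicators. By Eq. (10) we can select $n_1$ of them with $\mu\in P_h'$, and write the term as $X_h-\nu+R_h$, where $X_h$ is the sum of the selected indicators. The $X_h$ are independent copies of $X$. Each $R_h$ is independent of the whole vector $(X_1,\dots,X_{n_0})$, and has variance $O(Ky)=o(K^2)$.

Take $j=\lceil\nu+(u+4\epsilon)K\rceil$. Here $\nu\asymp K^2/L$, so $\ln(j/\nu)=O(L/K)$ and $(j-\nu)^2/n_1\to0$. Eq. (A.2) gives
$$-\ln P(X\ge j)\le KI(\nu/K)+O(\epsilon L)+o(L).$$
For small $\epsilon$, Eq. (11) shows that w.h.p. some $X_h\ge j$. For the first such $h$ we have $R_h\ge-\epsilon K$ w.h.p., and then $H_{x_h}(\xi^1)>\tau+\epsilon K$.

By Markov's inequality, w.h.p. at least half of the blocks contain such a site. By Eq. (12), every $\sigma$ with error at most $\delta$ then activates at least $aN/8-\delta aN/4\ge aN/10$ units that are quiescent in $\xi^1$. ∎

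### 3.4 Highly diluted networks

Now $\kappa=0$, so $M=K$ and $y\asymp\tilde a^{1/r}\to0$. Lemma 4 is not available. Its place is taken by the fact that the field is almost a count, and so almost monotone in $\sigma$.

Let $n_x$ be the number of patterns containing $x$, and $n_{xx'}$ the number containing both $x$ and $x'$. Call a unit *balanced* if $|n_x-p\tilde a|\le(p\tilde a)^{2/3}$ for all its sites and all their inputs. There are on average at most $S(1+K/\tilde a)$ of these. Each violates the condition with probability at most $2\exp(-c\,\tilde a^{-1/6})$, for some $c>0$. So a unit is unbalanced with probability $o(a)$.

For a site $x$ of a balanced unit and any input $x'$,
$$\sum_\mu v_x^\mu v_{x'}^\mu=n_{xx'}-\tilde a(n_x+n_{x'})+y=n_{xx'}-(1+o(1))y .$$
Put $W_x(\sigma)=\sum_{x'\in\sigma}c_{xx'}n_{xx'}$. If $x$ has $D_x$ inputs in $\sigma$, then $W_x-2yD_x\le H_x\le W_x$. With $r'=r+\lfloor4Ly\rfloor$, it follows that
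$$H_x>\tau\ \Rightarrow\ W_x\ge r,\qquad\qquad W_x\ge r'\text{ and }D_x\le L\ \Rightarrow\ H_x>\tau.\tag{13}$$
The gap between the two thresholds is negligible, because
$$(r'-r)\ln(1/y)=O\big(r(L/r)^2e^{-L/r}\big)=o(K).\tag{14}$$

**Proof of Theorem 1(a) for $\kappa=0$.** Call a set of $\bar D$ sites of $\xi^1$ *thin* if fewer than $n_1$ patterns $\mu\ge2$ meet it. The number of patterns that meet it is binomial with mean $(1-o(1))\bar Dp\tilde a$. By Eq. (10), it is thin with probability at most $\exp(-c\,\tilde a^{-1/2})$.

A site has on average at most $e^{2K}$ sets of $\bar D$ inputs in $\xi^1$. So the probability that some site of a given block has a thin set of inputs is $o(1)$. By Markov's inequality, w.h.p. it remains $o(1)$ after conditioning on the pattern entries of the active units of $\xi^1$. Fix such entries. The blocks, with their own patterns and their inputs from $\xi^1$, are now i.i.d.

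Fix $A$ as in Lemma 3. W.h.p. a given block has $n_0$ sites that are $A$-rich, and no thin set of inputs. Condition on such connections. For each of these sites choose $n_1$ patterns that meet its inputs in $A$. The number of chosen patterns containing the site is a copy of $X$, and is at most $W_x(A)$.

The indicators $\mathbf 1\{x\in\xi^\mu\}$ form independent multinomial vectors, so they are negatively associated [17]. In particular, decreasing events on disjoint sets of them have joint probability at most the product of their probabilities. All $n_0$ copies of $X$ therefore stay below $r'$ with probability at most $(1-P(X\ge r'))^{n_0}$.

Since $\nu\asymp Ky=o(K)$, Eqs. (A.2), (14) and (8) give
$$-\ln P(X\ge r')\le r\ln\frac{r}{e\nu}+o(K)\le KI(\nu/K)+o(K).$$
By Eq. (11), each block contains a site with $W_x(A)\ge r'$ with probability $1-o(1)$, uniformly in $A$.

By independence, half of the blocks fail with probability $o(4^{-aN})$, and there are at most $4^{aN}$ sets $A$. So w.h.p., for every such $A$, at least $aN/8$ quiescent units of $\xi^1$ contain a site with $W_x(A)\ge r'$.

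Finally let $\operatorname{err}(\sigma)\le\eta/8$ and take $A=\sigma\cap\xi^1$, so that $W_x(\sigma)\ge W_x(A)$. By Eq. (B.1) with $n=2aN$, $\Delta=L$ and $\omega=1/200$, w.h.p. for every such $\sigma$ at most $aN/100$ units contain a site with more than $L$ inputs in $\sigma$. Discard these and the $o(aN)$ unbalanced units. By Eq. (13), at least $aN/10$ of the remaining units are wrongly activated. ∎

**Proof of Theorem 1(c).** We use the tree construction of Derrida, Gardner and Zippelius [16]. Let $N\to\infty$ with everything else fixed. The state of a unit at time $t$ depends only on the units at most $t$ steps upstream. Their expected number is bounded, and for RD and SDRD they form a tree with probability tending to one.

The joint law of the pattern entries and the state of a unit at time $t$ therefore converges. The limit at time $t+1$ is obtained by drawing the entries of a unit, drawing its input units independently from the law at time $t$, and applying $T$. For RD there are $\mathrm{Poi}(c_m)$ input units. For SDRD there is an independent family of that size for each pair of states. For the limit law, put
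$$m_t=\frac{P(\sigma_i(t)=\xi_i^1\ne0)}{a},\qquad s_t=\frac{P(0\ne\sigma_i(t)\ne\xi_i^1)}{a}.\tag{15}$$
A site has $D_x\sim\mathrm{Poi}(K(m_t+s_t))$ active inputs, and the number of correct ones is $\mathrm{Poi}(Km_t)$.

The limit law is invariant under permutations of the patterns $2,\dots,p$. Condition on the entries of the unit itself, and on the states, the entries of $\xi^1$ and the counts $n_{x'}$ of its input units. The sets of patterns $\mu\ge2$ containing the active inputs are then independent and uniform among sets of their sizes.

Suppose the unit is balanced and $x\notin\xi^1$. Then $W_x$ counts which of $D_xn_x$ possible coincidences occur, and any $j$ of these occur together with probability at most $((1+o(1))\tilde a)^j$. Hence, conditionally,
$$E\binom{W_x}{j}\le\frac{\big((1+o(1))D_xy\big)^j}{j!},\tag{16}$$
with asymptotic equality for fixed $j$.

Take $\eta$ from Lemma 2 and, without loss of generality, $m_0<1$. Assume $m_t\ge m_0$ and $m_t+s_t\le1+\eta$, which holds for the cue. For $d\le2d_*$, the quantity $z=(1+\eta)dy$ is $O((L/K)e^{-L/r})$ and tends to $0$. On $\{D_x\le dK\}$, Eqs. (16) and (8) give
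$$P(\text{balanced},\ x\notin\xi^1,\ W_x\ge r\mid D_x)\le(ez/u)^r=e^{-KI(z)+o(K)} .$$
By Lemma 2 and Eq. (13), the unit has a wrong site above threshold with probability $o(a)$.

A site of $\xi^1$ has w.h.p. at least $r'=(U_0+o(1))K$ correct inputs and at most $L$ active ones. Each correct input adds at least 1 to $W_x$, so by Eq. (13) the site is above threshold w.h.p.

The error probability at time $t+1$ is thus $o(a)$, with a bound independent of $t$. This restores the assumption on $(m_{t+1},s_{t+1})$, and induction completes the proof. ∎

### 3.5 Finitely many active inputs

When $K$ stays fixed, the errors no longer vanish, but they obey a closed recursion. Let $Q_r(\zeta)$ be the $r$-th moment of a Poisson variable with mean $\zeta$.

**Theorem 2.** *Consider RD or SDRD. Fix $K>0$, $z>0$, an integer $r\ge2$ and $\tau=r-\frac12$. Let first $N\to\infty$, and then $a\to0$, with $S$ arbitrary and $p\sim z(S/a)^{2-1/r}$. For a cue with fixed $(m_0,s_0)$, the quantities in Eq. (15) converge at each time to the iterates of*
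$$m_{t+1}=P\big(\mathrm{Poi}(Km_t)\ge r\big),\qquad s_{t+1}=\frac{z^r}{r!}\,Q_r\big(K(m_t+s_t)\big).\tag{17}$$
*Suppose that the largest fixed point $\bar m$ of the first equation is positive, and set*
$$z_c^{\,r}=r!\,\max_{s>0}\frac{s}{Q_r(K(\bar m+s))}.\tag{18}$$
*If $z\le z_c$, the orbit of $(\bar m,0)$ converges to a fixed point. If $z>z_c$, then $s_t\to\infty$ on every orbit with $m_0\ge\bar m$.*

*Proof.* The tree construction, the estimate on balanced units and Eqs. (13) and (16) did not use $K\to\infty$. We argue by induction on $t$, so that $D_x$ is Poisson with convergent mean. Now $r'=r$ and $P(D_x>L)=o(\tilde a)$. Outside an event of probability $o(a)$, each site of the unit is therefore above threshold exactly when $W_x\ge r$.

For $x\notin\xi^1$, apply Eq. (16) to the inequalities
$$\binom Wr-(r+1)\binom W{r+1}\le\mathbf 1\{W\ge r\}\le\binom Wr .$$
Since $y^r\sim z^r\tilde a$, the site is above threshold with probability $\tilde a\,[z^rE D_x^r/r!+o(1)]$.

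Two sites of one unit lie in disjoint sets of patterns. The counting behind Eq. (16) thus bounds the probability that two given wrong sites of a balanced unit both reach $r$ by $O(y^{2r})=O(\tilde a^2)$. Summed over pairs this is $O(a^2)=o(a)$. The Bonferroni inequalities give the second equation of (17), to which units active in $\xi^1$ contribute only $O(a)$.

In a unit active in $\xi^1$, w.h.p. no wrong site is above threshold. The count $W_x$ of its correct site equals the number of correct inputs w.h.p., because the other coincidences have mean $O(y)$. This gives the first equation.

Both right-hand sides of Eq. (17) are increasing. If $z\le z_c$, the sequence $s_t$ started from $(\bar m,0)$ increases and never exceeds a maximizer in Eq. (18). If $z>z_c$ and $m_0\ge\bar m$, then $m_t\ge\bar m$, $s_1>0$ and $s_{t+1}\ge(z/z_c)^rs_t$. ∎

For $r=2$ the maximum is explicit:
$$p_c\sim\frac{\sqrt2}{K\big(\sqrt{\bar m}+\sqrt{\bar m+1/K}\big)}\Big(\frac Sa\Big)^{3/2}.$$

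## 4 Comparison with the mean-field estimates

### 4.1 The effect of connectivity and threshold

In Eq. (4) the prefactor is $1/8$ at $\tilde U=1/2$, to be compared with the approximate values $1/4$ in [3] and $0.15$ in Eq. (1). It tends to $1/2$ as $\tilde U\to1$, in agreement with the predictions for binary units [4, 5].

The ratio $c_m/N$ does not appear in Eq. (3), and neither does the scale $\ln N$. What separates the regimes is the comparison of $ac_m$ with $\ln(S/a)$. The table gives the limit $y_c/\kappa$ of the prefactor $p_c\,a\ln(S/a)/(c_mS^2)$, from a numerical solution of Eq. (5) with $\tilde U=1/2$, $a$ fixed and $S\to\infty$.

| $\kappa$ | 0.5 | 1 | 2 | 5 | 20 | $\infty$ |
|---|---|---|---|---|---|---|
| RD, SD | 0.0070 | 0.032 | 0.064 | 0.096 | 0.117 | 0.125 |
| SDRD | 0.0058 | 0.027 | 0.056 | 0.089 | 0.114 | 0.125 |

At $\kappa=0$ the prefactor is of order $(L/K)e^{-L/r}$, by Eq. (6). Eq. (1) then overestimates the capacity by a diverging factor.

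### 4.2 The effect of the dilution model

The simulations of [1] could hardly tell RD from SDRD, and Eq. (4) proves that they agree when $\kappa=\infty$. They need not agree otherwise. For fixed $a$, RD has $d_*\to1$. For SDRD with $\kappa<\infty$, the minimum in Eq. (3) is attained away from $d=1$, because $g'(1)=0$ and $I'<0$. State-dependent dilution therefore stores strictly fewer memories. At $\kappa=0$ and $\tilde U=1/2$ the ratio is $G\approx0.82$.

## 5 Discussion

In the sparse limit, retrieval is lost when units that should be quiescent are activated by rare excursions of the crosstalk. The relevant excursions have probability about $a/S$. A Gaussian describes so remote a tail only if a unit has many more than $\ln(S/a)$ active inputs. Eq. (3) gives the capacity without that assumption.

The distinction bears on the cortical values discussed in [1]. With $a=0.1$ and $c_m=S=100$, one has $K/L\approx1.4$, where the table suggests a prefactor between about $0.03$ and $0.06$. This is only indicative, since the theorems are asymptotic.

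Several cases remain open. We have not determined the capacity at fixed $S$ and $a$, at positive temperature, or for correlated patterns. The feedback $w$ enters only through $\tilde U$, so graded dynamics is not covered. When $K\ll L$, the upper bound in Theorem 1(a) holds for all three dilution models, but retrieval is proved only for RD and SDRD, and with $N\to\infty$ taken before $t\to\infty$.

## Appendix A. Binomial tails

Let $X$ be Poisson, or a sum of independent Bernoulli variables, with mean at most $\nu$. Chernoff's bound states that, for $b\ge1$,
$$P(X\ge b\nu)\le e^{-\nu g(b)}\le(e/b)^{b\nu}.\tag{A.1}$$
We also use $P(|X-EX|\ge\epsilon EX)\le2e^{-\epsilon^2EX/3}$ for $0<\epsilon\le1$.

Now let $X$ be $\mathrm{Bin}(n,q)$ with $q\le1/2$ and $\nu=nq$. Let $j$ be an integer with $\nu\le j<n$, and put $J=\nu g(j/\nu)+2(j-\nu)^2/n$. Then, for an absolute constant $c>0$,
$$P(X\ge j)\ge\frac{c\,e^{-J}}{\sqrt{\min(j,\,1+J)}}.\tag{A.2}$$
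To see this, let $J_0$ be $n$ times the relative entropy of Bernoulli$(j/n)$ with respect to Bernoulli$(q)$. Since $g(1-x)\le x^2$, we have $J_0\le J$. Stirling's formula gives $P(X=j)\ge e^{-J_0}/\sqrt{8j}$. The inequality of Zubkov and Serov [18] gives $P(X\ge j)\ge1-\Phi(\sqrt{2J_0})$, with $\Phi$ the standard normal distribution function. Together they imply Eq. (A.2).

## Appendix B. Fields generated by a small set of sites

We prove Lemma 4. The union bound over a set of sources and a set of targets follows the approach of Komlós and Paturi [9]; see also [10]. Let $n=\delta aN$ with $\delta$ fixed. The number of configurations of size at most $n$ is at most $(eNS/n)^n\le e^{2Ln}$.

**Step 1: few sites have many inputs in a small set.** This step holds for every $\kappa$. Fix $\omega\in(0,1)$ and let $\Delta>2e\delta K$. Call a unit *heavy* for $E$ if one of its sites has more than $\Delta$ inputs in $E$. Then
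$$P\big(\text{some configuration }E,\ |E|\le n,\text{ has at least }\omega n\text{ heavy units}\big)\le e^{4Ln}\Big(\frac{2e\delta K}{\Delta}\Big)^{\Delta\omega n/2}.\tag{B.1}$$
Indeed, on this event some configuration $F$ of size $\lceil\omega n\rceil$ receives at least $\Delta|F|$ connections from $E$. Each independent draw is counted at most twice. So a binomial variable with mean at most $\delta K|F|$ reaches $\Delta|F|/2$, and Eq. (A.1) with a union bound over $E$ and $F$ gives Eq. (B.1).

**Step 2: small sets of inputs carry little noise.** From now on $\kappa>0$. Put $\Lambda=1600/\epsilon$, $s=\Lambda L/K$ and $\Delta=\gamma K$, with $\gamma\le1/2$ to be chosen. For a configuration $B$ with $|B|\le\Delta$, set
$$Y_B^\mu=\sum_{x'\in B}v_{x'}^\mu,\qquad V(B)=\tilde a\sum_{\mu=1}^p\phi(s|Y_B^\mu|).$$
We claim that $P(V(B)>L)\le e^{-3KL}$ if $\gamma$ is small.

Since $\ln p=O(K)$, there is a constant $R$ with $pe^{-RK/2}\le e^{-K}$. Call $\mu$ *large* if $|Y_B^\mu|>RK/L$. As $Y_B^\mu\ge-K\tilde a$, only the upper tail matters. By Eq. (A.1), $\mu$ is large with probability at most $(eL\tilde a/R)^{RK/L}\le e^{-RK/2}$. So more than $\tilde a^{-1/2}$ patterns are large with probability at most $\exp(-K\tilde a^{-1/2})$.

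Next, a convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $b$ with probability at most $e^{-b^2/2}$ [19, Theorem 6.10]. The Euclidean norm of $(Y_B^\mu)_\mu$ is convex and $\sqrt\Delta$-Lipschitz in the indicators $\mathbf 1\{x'\in\xi^\mu\}$, and its mean is at most $\sqrt{p\tilde a\Delta}$. Thus $\sum_\mu(Y_B^\mu)^2\le4p\tilde a\Delta$ except with probability $e^{-p\tilde a/2}$.

Since $p\tilde a\asymp K/(L\tilde a)$, the two exceptional probabilities sum to less than $e^{-3KL}$. Outside these events, use $\phi(b)\le b^2e^b/2$ for the patterns that are not large and $\phi(b)\le e^b$ for the others:
$$V(B)\le2e^{\Lambda R}\gamma\,s^2yK+\tilde a^{\,1/2-\Lambda\gamma}.$$
Because $s^2yK=O(\Lambda^2L)$, this is at most $L$ for a small enough constant $\gamma$. The claim follows.

Call a site *irregular* if some configuration $B$ of at most $\Delta$ of its inputs has $V(B)>L$. The expected number of configurations to be checked is at most
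$$\sum_{j\le\Delta}\frac{(K/\tilde a)^j}{j!}\le\tilde a^{-\Delta}e^K\le e^{KL}.$$
Connections and patterns are independent, so the expected number of irregular sites is at most $NSe^{-2KL}=o(aN)$.

**Step 3: the union bound.** Choose $\delta$ so small that the bound (B.1), with $\Delta=\gamma K$ and $\omega=1/32$, tends to zero. Suppose that some $E$ violates Lemma 4. Discard the units that are heavy for $E$ or contain an irregular site. W.h.p. at least $n/16$ offending units remain. Choosing offending sites with a common sign, we obtain a configuration $F$ of size $\lceil n/32\rceil$ with
$$\pm\sum_{x\in F}H_x(E)\ge\epsilon Kn/64 .$$

Colour the units red or blue by fair coins. Let $F'$ be the red part of $F$ and $E'$ the blue part of $E$. No unit is connected to itself, so each term of the double sum survives with probability $1/4$. Some colouring therefore gives
$$\pm\sum_{x\in F'}H_x(E')\ge\epsilon Kn/256,\qquad V(B_x)\le L\ \text{ for all }x\in F',\tag{B.2}$$
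where $B_x$ is the set of inputs of $x$ in $E'$.

Now fix configurations $E'$ and $F'$ of size at most $n$, on disjoint sets of units. Condition on the connections and on the pattern entries of the units of $E'$. This determines every $V(B_x)$, while the $v_x^\mu$ with $x\in F'$ remain independent. If all $V(B_x)\le L$, then
$$E\exp\Big(\pm s\sum_{x\in F'}H_x(E')\Big)\le\exp\sum_{x\in F'}V(B_x)\le e^{Ln}.$$
Since $s\epsilon Kn/256>6Ln$, the event (B.2) has probability at most $e^{-5Ln}$. There are at most $2e^{4Ln}$ choices of $E'$, $F'$ and the sign, and Lemma 4 follows. ∎
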